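# On Minimax Feature Rejection Without Exhaustive Search: Decision Trees for Bounded Densities and Box-Counting Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Scott and Nowak showed that dyadic decision trees adapt to the noise level, to a data manifold and to irrelevant features. Their rates are minimax up to a logarithm when the number $d$ of features is fixed. We let $d$ grow, and study box-counting decision boundaries that involve at most $s$ features, with $s$ fixed. For effective dimension $d^*>2$ and noise exponent $\kappa$, one tree classifier has excess risk $O(n^{-\kappa/(2\kappa+d^*-2)}+\sqrt{\log d/n})$. This is minimax for integer $d^*$ and $\log d\le n$, but the classifier tries about $d^s$ feature sets.

Our main result shortens this search by a power of $d$ at no cost in the rate. Suppose that the features have a bounded joint density, or are independent with bounded densities. Suppose also that between $3$ and $s$ of them are relevant, that $\kappa$ is at most a known $\bar\kappa$, and that $\log d$ is at most a small power of $n$. Then the exact minimax rate is attained in expected time $\mathrm{poly}(n)\,d^{1+\theta(s-1)}$, with $\theta<1$. The exponent of $d$ can be taken below $0.91s$ when $s$ is large relative to $\bar\kappa$.

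## 1 Introduction

The dyadic decision tree (DDT) of Scott and Nowak [1, 2] learns at the rate $(\log n/n)^{\kappa/(2\kappa+d^*-2)}$. Here $d^*$ is the dimension of the manifold that carries the relevant features. The total number of features does not appear because it is treated as a constant. This paper asks what the irrelevant features cost when there are many of them. We assume that at most $s$ features are relevant and that the Bayes boundary satisfies a box-counting condition. There are three results.

**Exact Rates:** For $d^*>2$ the logarithm can be removed, and the irrelevant features cost only an additive term $\sqrt{\log d/n}$. One classifier achieves this while adapting to noise, manifolds and relevant features together (Theorem 5). For integer $d^*$ and $\log d\le n$, both terms are necessary (Theorem 3).

**The Cost of Paying at Every Leaf:** With $k\ge3$ relevant features, $\kappa=1$ and $\log d\le n$, the classifier of [1] has worst-case excess risk at least of order $(\log(dn)/n)^{1/k}$ (Proposition 4). It loses a power of $n$ when $\log d=n^\epsilon$ with $0<\epsilon<1$.

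**Rejection Without Exhaustive Search:** Assume a bounded density condition that includes the one in [1], at least three relevant features, a known bound on $\kappa$, and $\log d\le n^\epsilon$ for a small $\epsilon$. Then the exact minimax rate is attained with a running time whose exponent in $d$ is strictly below $s$ (Theorem 6).

The third result is the main one. Detecting that a group of features carries signal takes less data than learning the signal. We show that the surplus is a power of $n$, and that it can be exchanged for computing time. Complete proofs are in the Appendix.

### 1.1 Notation

Let $(X,Y)$ take values in $[0,1]^d\times\{0,1\}$, with $d\ge3$. Write $\eta(x)=P(Y=1\mid X=x)$ and $R(f)=P(f(X)\ne Y)$. The Bayes classifier is $f^*$, its risk is $R^*$, and $\lambda$ is Lebesgue measure. For $S\subseteq[d]=\{1,\dots,d\}$, let $x_S=(x_a)_{a\in S}$.

We observe $2n$ independent copies of $(X,Y)$. The first $n$ form the *training sample*, with empirical risk $\hat R_n$. The others form the *validation sample*.

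A dyadic integer is a power of two. The constants hidden in $\lesssim$ may depend on $s$, on the parameters of the class and on fixed tuning parameters, but not otherwise on $d$, and never on $n$. Running time counts arithmetic operations and comparisons.

### 1.2 Rates and Running Times in Earlier Work

Minimax rates under boundary and noise conditions go back to Mammen and Tsybakov [3, 4]. Tree classifiers with related guarantees are studied in [1, 2, 5, 6]. Computing the tree of [1] takes $O(nd(\log n)^{d+1})$ operations. Xu, Ghosh and Tan [7] treat globally optimal trees in high dimension, with oracle inequalities that charge $\log(nd)$ for each leaf.

In sparse regression, Yang and Tokdar [8] showed that the minimax risk is the sum of an estimation term and a selection term. Theorems 3 and 5 are a counterpart for boundary classes. Comminges and Dalalyan [9] select variables by computing quadratic statistics over subsets of features. That nonparametric testing is easier than estimation is classical [10].

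For functions of a few *discrete* features, exhaustive search was beaten by Mossel, O'Donnell and Servedio [11], in the presence of noise by G. Valiant [12], and over finite fields by Nanashima [13]. Those algorithms do not aim at an optimal number of examples. In our problem the alphabet grows with $n$, and there may be only a constant number of examples per cell. Any polynomial overhead in the sample size would change the rate.

Our search routine is Valiant's method of tensor powers and matrix multiplication, in the spirit of Karppa, Kaski and Kohonen [14] and Alman [15]. We also use color-coding [16]. Our contribution is a reduction of minimax classification to this routine that loses only a constant factor in risk. We know of no earlier classifier that attains the minimax rate on these classes with a power saving over exhaustive search.

## 2 Dyadic Decision Trees on a List of Feature Sets

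Fix $S\subseteq[d]$ with $|S|=k$. A *cyclic DDT on $S$* cuts cells at their midpoints, using the features of $S$ in rotation, and gives each leaf a label. We identify nodes with their cells. Let $\mathcal T_S$ be the set of such trees of depth at most $k\lceil\log_2n\rceil$. The set $\mathcal T_\emptyset$ consists of the two constant classifiers.

For $m=2^j$, the possible cells at depth $kj$ form a partition $\mathcal P^S_m$. They have side $1/m$ in the coordinates of $S$ and side $1$ in the others. We call them the cells of *level $j$*.

Let $N_A$ be the number of training points in $A$, and define

$$
\Phi_n(T)=\frac{25}{n}\sum_{A\text{ a node of }T}\sqrt{N_A+1},\qquad 
\hat T_S=\arg\min_{T\in\mathcal T_S}\ \hat R_n(T)+\Phi_n(T). \tag{1}
$$

The sum includes the internal nodes. The criterion is additive and never gains from splitting an empty cell. Bottom-up pruning therefore finds $\hat T_S$ in $O((k+1)n\log n)$ operations.

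A *list* $\mathcal L$ is a nonempty collection of feature sets of size at most $s$. It may depend on the training sample and on independent randomness. Our classifier $\hat T_{\mathcal L}$ is the tree with the smallest validation error among $\{\hat T_S:S\in\mathcal L\}$.

## 3 Error Bounds for Trees

The bound in [1], following Mansour and McAllester [17], weights each leaf by the mass that reaches it and by a codelength. We keep the weighting by mass. Charging the internal nodes makes the codelengths unnecessary.

**Theorem 1.** *For every distribution and every $S$, there is a random variable $V\ge0$ with $P(V>x)\le e^{-x}$ for $x\ge0$, such that*

$$
R(T)\le\hat R_n(T)+\Phi_n(T)+9V/\sqrt n\qquad\text{for all }T\in\mathcal T_S .
$$

An oracle inequality follows. Put

$$
\tilde\Phi_n(T)=\frac{25}n\sum_{A\text{ a node of }T}\sqrt{nP_X(A)+1},\qquad 
\mathcal E_n(S)=\min_{T\in\mathcal T_S}\big[R(T)-R^*+\tilde\Phi_n(T)\big].
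$$

**Theorem 2.** *For every distribution, every list $\mathcal L$ and every nonrandom set $S$,*

$$
\mathbb E R(\hat T_{\mathcal L})-R^*\le \mathcal E_n(S)+P(S\notin\mathcal L)+\frac9{\sqrt n}+\sqrt{\frac{2\log(2(d+1)^s)}{n}} .
$$

The dimension is paid for once, in the last term. The theorem also shows that the list need not contain the relevant set. Any set with small $\mathcal E_n$ will do. This matters because a relevant feature can be too weak to detect.

## 4 Minimax Rates of Convergence

Call a cell *pure* if $f^*$ is $P_X$-almost everywhere constant on it, and *mixed* otherwise. Fix $c_0,c_1,c_2\ge1$ and $\kappa\ge1$. The class $\mathcal F(s,d^*,\kappa)$ consists of the distributions for which some set $S$ with $|S|\le s$ satisfies the following, for every dyadic $m$.

**A0** Every $A\in\mathcal P_m^S$ has $P_X(A)\le c_0m^{-d^*}$.

**A1** At most $c_1m^{d^*-1}$ cells of $\mathcal P^S_m$ are mixed.

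**A2** Some classifier that is constant on the cells of $\mathcal P_m^S$ has excess risk at most $c_2m^{-\kappa}$.

A cell that misses the Bayes boundary is pure. Hence A0 and A1 follow from conditions 0A and 1B of [1], or from their manifold versions 0B and 1C. In the setting of irrelevant features, we take the Bayes set to be a cylinder over the relevant set $S$, and $d^*=|S|$. Condition A2 is the consequence of the noise condition 2B that is used in [1, Section 5]. For $\kappa=1$ it follows from A0 and A1, with $c_2=c_0c_1$.

Write

$$
r_n(d^*,\kappa)=n^{-\kappa/(2\kappa+d^*-2)} .
$$

**Theorem 3.** *Let $k$ be an integer with $3\le k\le\min(s,d)$. Every learning rule $\hat f$ satisfies*

$$
\sup_{\mathcal F(s,k,\kappa)}\big[\mathbb ER(\hat f)-R^*\big]\gtrsim r_n(k,\kappa)+\min\Big\{1,\sqrt{\log d/n}\Big\}.
$$

*This remains true if $X$ is required to be uniform and $|S|=k$.*

A penalty that pays for the dimension at every leaf cannot match this bound in general. Let $|T|$ be the number of leaves of $T$.

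**Proposition 4.** *Let $\hat T$ minimize $\hat R_n+\Psi$ over a family of DDTs, not necessarily cyclic, that contains the constant tree $0$. Suppose that $\Psi(0)\le c'\sqrt{\log n/n}$, and that $\Psi(T)\ge c|T|\log(dn)/n$ whenever $|T|\ge2$, for constants $c,c'>0$. If $3\le k\le d$, $\log d\le n$ and $n$ is large, then*

$$
\sup_{\mathcal F(k,k,1)}\big[\mathbb ER(\hat T)-R^*\big]\gtrsim(\log(dn)/n)^{1/k}.
$$

The penalty of [1] meets these hypotheses, with $c=\sqrt8$.

## 5 Adaptive Rates and Their Computational Cost

Both upper bounds come from Theorem 2. They differ in how the list is built.

### 5.1 Noise, Manifolds and Irrelevant Features Together

**Theorem 5.** *Let $\mathcal L$ consist of all sets of at most $s$ features. For every $d^*>2$ and $\kappa\ge1$,*

$$
\sup_{\mathcal F(s,d^*,\kappa)}\big[\mathbb ER(\hat T_{\mathcal L})-R^*\big]\lesssim r_n(d^*,\kappa)+\sqrt{\log d/n}.
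$$

*The classifier needs to know only $s$, and takes $\lesssim d^sn\log n$ operations.*

For fixed $d$ one may take $s=d$. This removes the logarithm from Theorems 3, 4 and 5 of [1], and from their combination, whenever the dimension in the rate exceeds two. At $d^*=2$ the proof gives $n^{-1/2}\log n$ in place of $r_n$, and we claim no improvement there.

### 5.2 Rejecting Features Without Exhaustive Search

For the faster classifier we assume:

**D** $P_X\le c_0\,\nu_1\otimes\dots\otimes\nu_d$ for some unknown probability measures $\nu_a$ on $[0,1]$, each with density at most $c_0$.

Condition 0A of [1], under which its feature rejection theorem is stated, is the case of uniform $\nu_a$. Condition D also allows independent features with arbitrary bounded densities. It does not allow the data to lie on a lower dimensional manifold.

Let $\omega(\alpha)\ge2$ be the exponent of multiplying a $q\times q^\alpha$ matrix by a $q^\alpha\times q$ matrix over the rationals. Le Gall [18] proved that $\omega(0.3)=2$ and $\omega(0.5)\le2.0467$. Given $\bar\kappa\ge1$ and $k\ge3$, define

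$$
\beta_k=\frac{k-2}{2(2\bar\kappa+k-2)},\qquad \theta_k=\inf_{0<\alpha\le3/4}\frac{\omega(\alpha)}{2+\alpha\beta_k}.
$$

Taking $\alpha=0.3$ shows that $\theta_k<1$.

**Theorem 6.** *Fix $s\ge3$, $\bar\kappa\ge1$ and $\theta\in(\theta_s,1)$. There are an $\epsilon>0$ and a randomized construction of the list $\mathcal L$, both depending only on $(s,\bar\kappa,\theta)$, with the following properties. Suppose that D holds, and that A1 and A2 hold with $d^*=|S|=k\in\{3,\dots,s\}$ and $1\le\kappa\le\bar\kappa$.*

*(a) For every $d$,*

$$
\mathbb ER(\hat T_{\mathcal L})-R^*\lesssim r_n(k,\kappa)+\sqrt{\log d/n}.
$$

*(b) If $\log d\le n^\epsilon$, then the excess risk is $\lesssim r_n(k,\kappa)$, and the expected number of operations needed to compute $\mathcal L$ and $\hat T_{\mathcal L}$ is*

$$
\lesssim n^4d^{\,1+\theta(s-1)}+n^{2\bar\kappa+2}.
$$

By Theorem 3 the rate is optimal. The classifier is not told $S$, $k$, $\kappa$ or the constants $c_i$, and no relevant feature is assumed to have a minimum strength.

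As $s\to\infty$ we have $\beta_s\to1/2$, so $\limsup\theta_s\le2.0467/2.25<0.91$. The bound $\omega(\alpha)\le1+\alpha+1/(4\alpha)$ for $\alpha\ge1/2$, reported in recent preprints (see [19]), would lower this limit to $7/8$. The powers of $n$ in (b) do not depend on $s$. For large $s$, the bound therefore improves on exhaustive search already when $d\ge n$.

### 5.3 Constructing the List

We carry out the following construction for each $k\in\{3,\dots,s\}$ and pool the results.

Let $N=\lfloor n/(2k+2)\rfloor$. From the training sample, form two batches of $N$ disjoint groups, each group containing $k+1$ observations. Write a group as $(X,\sigma,X^{(1)},\dots,X^{(k)})$, where $\sigma=2Y-1$ is the label of $X$. The other labels are not used.

Given a coloring $\chi:[d]\to[k]$, define the *substitute* for feature $a$ as $\tilde X_a=X_a^{(\chi(a))}$. A nonempty set $B$ is *colorful* if its features have distinct colors. In that case the variables $\tilde X_a$, $a\in B$, are independent of each other and of $(X,\sigma)$, and each has the law of $X_a$.

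For a dyadic $M\le n^{1/k}$, let $I_M(t)$ be the dyadic interval of length $1/M$ that contains $t$. For colorful $B$, define functions on $[0,1]^B$ by

$$
\varphi_B(x)=\prod_{a\in B}M\Big(1\{x_a\in I_M(X_a)\}-1\{x_a\in I_M(\tilde X_a)\}\Big),\qquad h_{B,M}=\mathbb E[\sigma\varphi_B].
$$

The function $h_{B,M}$ is the same for all colorings that make $B$ colorful. It measures the joint effect of the features in $B$ on the label, in the manner of the Hoeffding–Efron–Stein decomposition [20].

Let $\hat h$ and $\hat h'$ be the averages of $\sigma\varphi_B$ over the two batches. With inner products and norms taken in $L^2(\lambda)$, set

$$
U_{B,M}=\langle\hat h,\hat h'\rangle,\qquad G=n^{\beta_k},\qquad t_M=\frac{G^2+GM^{k/2}}{n}.
$$

The construction has three steps.

1. Draw $\lceil e^k\log n\rceil$ independent uniform colorings.
2. For each coloring and each $M$, search for the colorful sets $B$ with $|U_{B,M}|\ge t_M$, using the routine in Appendix D.3.
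3. Let $W_k$ be the union of the sets found. Put every subset of $W_k$ of size at most $k$ on the list, including $\emptyset$.

The threshold is chosen for the following reason. The part of the oracle tree at resolution $M$ has squared norm $\lesssim1/M$. Overlooking a component of squared norm $t$ therefore costs about $\sqrt{t/M}$ in risk. The noise level of $U_{B,M}$ is about $M^{k/2}/n$, and a threshold at that level would cost $M^{(k-2)/4}/\sqrt n$. The tree already pays $M^{(k-2)/2}/\sqrt n$ for estimation. We can thus raise the threshold above the noise by a power of $n$. A gap of this size allows many sets $B$ to be tested together.

## 6 Conclusion

For box-counting boundaries of effective dimension above two, irrelevant features add only $\sqrt{\log d/n}$ to the excess risk. Under condition D, with at least three relevant features, bounded $\kappa$ and $\log d\le n^\epsilon$, the minimax rate can be reached with a power of $d$ saved over exhaustive search.

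The saving relies on fast matrix multiplication and is asymptotic. We do not claim that $\theta_s$ is the best exponent. For manifolds and for strongly dependent features we have proved the risk bound only with exhaustive search.

## Appendix: Proofs

In proving upper bounds stated with $\lesssim$, we may assume that $n$ exceeds a constant.

### A. Theorems 1 and 2

**Proof of Theorem 1.** For a cell $A$ with label $y$, let $L$ count the training points in $A$ whose label is not $y$. Put $\mu=\mathbb EL$ and $Z_{A,y}=(\mu-L)_+/\sqrt\mu$, with $Z_{A,y}=0$ if $\mu=0$. The Chernoff bound gives $P(Z_{A,y}>z)\le e^{-z^2/2}$, so $\mathbb E\exp(Z_{A,y}^2/4)\le2$.

Let $w_A=\sqrt{N_A+1}$. Since $\sqrt\mu\le\sqrt L+Z_{A,y}$, we have

$$
\mu-L\le Z_{A,y}\sqrt L+Z_{A,y}^2\le w_A\,\frac{1+3Z_{A,y}^2}2 . \tag{2}
$$

A *marked subtree* is a finite set of nodes of the infinite cyclic tree that contains the root and is closed under taking parents, together with labels on some pairwise disjoint cells of this set. There are at most $4^t3^t$ marked subtrees with $t$ nodes.

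The counts $L$ of the marked cells are coordinates of a multinomial vector, and hence are negatively associated [21]. In particular, the mean of a product of nonnegative nonincreasing functions of separate coordinates is at most the product of the means. Thus $\mathbb E\exp(\sum_{\rm marked}Z^2/4)\le2^t$. Define

$$
V=\sup\Big(\sum_{\rm marked}Z^2/4-t\log48\Big)_+ ,
$$

where the supremum is over all marked subtrees. By Markov's inequality, $P(V>x)\le e^{-x}\sum_{t\ge1}(24/48)^t=e^{-x}$. Since $\log48<4$, every marked subtree satisfies

$$
\sum_{\rm marked}\frac{1+3Z^2}{2}\le25t+6V. \tag{3}
$$

Fix $T$ and $0<u\le\sqrt{n+1}$. The nodes of $T$ with $w_A\ge u$ include the root and are closed under taking parents. Mark those that are leaves of $T$ with their labels in $T$. Apply (3), integrate over $u$, and use (2). The result is

$$
n\big(R(T)-\hat R_n(T)\big)\le25\sum_{A\text{ a node of }T}w_A+6V\sqrt{n+1}.
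$$

Dividing by $n$ proves the theorem. ∎

**Proof of Theorem 2.** Use Theorem 1, the definition (1), the bound $\mathbb EV\le1$, and Jensen's inequality $\mathbb E\Phi_n(T)\le\tilde\Phi_n(T)$. Together they give

$$
\mathbb ER(\hat T_S)-R^*\le\mathcal E_n(S)+9/\sqrt n .
$$

Now condition on the training sample and the list. By Hoeffding's maximal inequality, validation adds at most $\sqrt{2\log(2|\mathcal L|)/n}$ in expectation to the smallest risk on the list. That smallest risk is at most $R(\hat T_S)+1\{S\notin\mathcal L\}$. Finally, $|\mathcal L|\le(d+1)^s$. ∎

### B. Lower Bounds

In this part $X$ is uniform, so A0 and D hold. We use Assouad's lemma and Fano's inequality in their standard forms [22].

**Proof of Theorem 3.** Let $S=[k]$. Let $m$ be the smallest dyadic integer with $m^{2\kappa+k-2}\ge n$, and put $\delta=m^{1-\kappa}/4$. The slab $\{x_k\le1/m\}$ consists of $m^{k-1}$ cells of $\mathcal P_m^S$. Set $\eta=(1\pm\delta)/2$ on each of these cells, with arbitrary signs, and $\eta=0$ elsewhere.

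At resolutions $m'\ge m$ no cell is mixed. At resolutions $m'<m$ at most $(m')^{k-1}$ cells are mixed, and the classifier $0$ has excess risk at most $\delta/m\le(m')^{-\kappa}$. So A1 and A2 hold.

Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $2n\cdot m^{-k}\cdot3\delta^2\le3/8$. Assouad's lemma gives a lower bound of order $m^{k-1}\cdot\delta m^{-k}\gtrsim r_n(k,\kappa)$.

For the second term, take

$$
\eta_a(x)=\tfrac12+\tfrac\delta2\operatorname{sign}(x_a-\tfrac12),\quad a\in[d],\qquad \delta^2=\min\{1,\log d/(20n)\}.
$$

Each of these distributions satisfies A1 and A2 for any $k$-set that contains $a$. The law of its sample is within divergence $2n\delta^2\le(\log d)/10$ of the law under $\eta\equiv1/2$. By Fano's inequality, any estimate of a uniformly chosen $a$ errs with probability at least $0.9-\log2/\log3>1/4$.

Two of the Bayes classifiers differ on a set of measure $1/2$. Estimate $a$ by the Bayes classifier nearest to $\hat f$. Whenever this estimate errs, $\hat f$ has excess risk at least $\delta/4$. This gives the lower bound $\delta/16$. ∎

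**Proof of Proposition 4.** Let $m\ge2$ be the smallest dyadic integer with $m^k\ge4n/(c\log(dn))$. Then $m\lesssim(n/\log(dn))^{1/k}$. Label the $m^{k-1}$ cells of the slab as a checkerboard, label the rest of the cube $0$, and let $Y=f^*(X)$. As above, this distribution lies in $\mathcal F(k,k,1)$.

If a leaf has side greater than $1/m$ in one of the first $k-1$ coordinates, it misclassifies half of its intersection with the slab. Any other leaf meets the slab in measure at most $m^{-k}$. Hence

$$
R(T)\ge\tfrac12\big(m^{-1}-|T|m^{-k}\big).
$$

For large $n$ we have $\Psi(0)\le1/(2m)$, because $k\ge3$. Also $\mathbb E\hat R_n(0)=1/(2m)$. Comparing $\hat T$ with the tree $0$ gives

$$
\mathbb E|\hat T|\le1+\frac{n}{cm\log(dn)}\le1+\frac{m^{k-1}}4\le\frac{m^{k-1}}2 .
$$

Therefore $\mathbb ER(\hat T)\ge1/(4m)$, while $R^*=0$. ∎

### C. The Oracle Tree and Theorem 5

Let $S$ satisfy A0–A2, and let $k=|S|$. Let $m=2^J$ be the largest dyadic integer with $m^{2\kappa+d^*-2}\le n$. Note that $m^{d^*}\le n$.

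We build the oracle tree $T_m$ as in [1]. At a level $j<J$, a pure cell becomes a leaf with its Bayes label, and a mixed cell is split down to level $j+1$. Cells reached at level $J$ become leaves with their best labels. Every ancestor of a mixed cell is mixed, so the cells split at level $j<J$ are exactly the mixed cells of that level.

No classifier that is constant on the cells of $\mathcal P_m^S$ has smaller risk than $T_m$. By A2, $R(T_m)-R^*\le c_2m^{-\kappa}$.

Each mixed cell of level $j$ produces fewer than $2^{k+1}$ nodes down to the next level, each of mass at most $c_02^{-jd^*}$. Using A1, $2^{jd^*}\le n$ and $d^*>2$, we get

$$
\tilde\Phi_n(T_m)\lesssim\frac1{\sqrt n}\Big(1+\sum_{j<J}2^{j(d^*-1)}2^{-jd^*/2}\Big)\lesssim\frac{m^{(d^*-2)/2}}{\sqrt n}\le m^{-\kappa}\lesssim r_n(d^*,\kappa). \tag{4}
$$

Thus $\mathcal E_n(S)\lesssim r_n(d^*,\kappa)$, and Theorem 5 follows from Theorem 2. ∎

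### D. Theorem 6

Fix $k\in\{3,\dots,s\}$ and assume condition D throughout.

#### D.1 The screening statistics

Fix a coloring and a dyadic $M\le n^{1/k}$. A *histogram* on $[0,1]^B$ is a function that is constant on the dyadic cubes of side $1/M$. For colorful $B$ and a histogram $g$, expanding the product that defines $\varphi_B$ gives

$$
\langle g,\varphi_B\rangle=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\,g(X_{B'},\tilde X_{B\setminus B'}). \tag{5}
$$

By condition D, each point $(X_{B'},\tilde X_{B\setminus B'})$ has density at most $c_0^{2k+1}$. Consequently

$$
|\langle g,\varphi_B\rangle|\le2^k\|g\|_\infty,\qquad \mathbb E\langle g,\varphi_B\rangle^2\lesssim\|g\|^2,\qquad\|h_{B,M}\|_\infty\lesssim1. \tag{6}
$$

**Lemma 7.** *We have $\sum_{B\text{ colorful}}\|h_{B,M}\|^2\lesssim1$.*

*Proof.* Call the sum $\Sigma$, and put $\psi_B=\langle h_{B,M},\varphi_B\rangle$. Then $\Sigma=\mathbb E[\sigma\sum_B\psi_B]$.

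Let $\mathbb E_\nu$ denote expectation when the $k+1$ feature vectors of a group are independent with law $\bigotimes_a\nu_a$. Exchanging $X_a$ with $\tilde X_a$ preserves this law. The exchange reverses the sign of $\psi_B$ if $a\in B$, and leaves $\psi_B$ unchanged otherwise. The $\psi_B$ are therefore orthogonal under $\mathbb E_\nu$. By (5), $\mathbb E_\nu\psi_B^2\le4^kc_0^k\|h_{B,M}\|^2$. The Cauchy–Schwarz inequality and condition D now give

$$
\Sigma^2\le c_0^{k+1}\,\mathbb E_\nu\Big(\sum_B\psi_B\Big)^2\le4^kc_0^{2k+1}\,\Sigma. \qquad∎
$$

**Lemma 8.** *There is a constant $C$ such that, for every colorful $B$ and $1\le\ell\le\sqrt n$, with probability at least $1-6ne^{-\ell}$,*

$$
\big|U_{B,M}-\|h_{B,M}\|^2\big|\le\tfrac12\|h_{B,M}\|^2+C\ell M^{k/2}/n .
$$

*Proof.* Write $h=h_{B,M}$, $\xi=\hat h-h$ and $\xi'=\hat h'-h$. For a fixed histogram $g$, Bernstein's inequality and (6) show that, with probability at least $1-2e^{-\ell}$,

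$$
|\langle g,\xi\rangle|\lesssim\|g\|\sqrt{\ell/n}+\|g\|_\infty\,\ell/n. \tag{7}
$$

The same holds for $\xi'$.

Put $u=M^k\ell/n$. Apply (7) to $M^{|B|}$ times the indicator of each cube. There are at most $n$ cubes, and we obtain $\|\xi\|_\infty\lesssim\sqrt u+u$. We always have $\|\xi\|_1\le2^{k+1}$. Therefore

$$
\|\xi\|^2\le\min\{\|\xi\|_\infty^2,\ 2^{k+1}\|\xi\|_\infty\}\lesssim u .
$$

It follows that $\|\hat h\|\lesssim\|h\|+\sqrt u$ and $\|\hat h\|_\infty\lesssim1+u$.

Now $U_{B,M}-\|h\|^2=\langle h,\xi\rangle+\langle\hat h,\xi'\rangle$. Apply (7) to both terms, conditioning on the first batch for the second term. This yields

$$
\big|U_{B,M}-\|h\|^2\big|\lesssim\|h\|\sqrt{\ell/n}+\sqrt{u\ell/n}+\ell/n+u\ell/n .
$$

Here $\sqrt{u\ell/n}=\ell M^{k/2}/n\le1$, so this term dominates the last two. The first term is handled by the arithmetic–geometric mean inequality. We used (7) at most $n+2$ times, which gives the stated probability. ∎

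#### D.2 Undetected features can be dropped

Suppose that $S$ satisfies A1 and A2, with $d^*=|S|=k$ and $\kappa\le\bar\kappa$. Call a nonempty set $B\subseteq S$ *strong* if $\|h_{B,M}\|^2\ge4t_M$ for some dyadic $M\le n^{1/k}$. Let $S_0$ be the union of the strong sets. This set is nonrandom.

**Lemma 9.** *We have $\mathcal E_n(S_0)\lesssim r_n(k,\kappa)$.*

*Proof.* Take the tree $T_m$ of Appendix C, for which $m=2^J\le n^{1/k}$. Regard $F=2T_m-1$ as a function on $[0,1]^S$. Write $F=\sum_{j=0}^JF_j$, where $F_j$ equals $F$ on the leaves of level $j$ and vanishes elsewhere. For $j\ge1$ these leaves lie in mixed cells of level $j-1$. By A1, $\|F_j\|^2\lesssim2^{-j}$.

*Replacing features by substitutes.* Use a coloring for which $S$ is colorful. For $B\subseteq S$, put

$$
v(B)=\mathbb E\big[\sigma F(X_B,\tilde X_{S\setminus B})\big],\qquad F_{j,B}(x)=\mathbb EF_j(x,\tilde X_{S\setminus B}).
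$$

The function $F_{j,B}$ is a histogram at resolution $2^j$. Jensen's inequality and the bounded densities give $\|F_{j,B}\|^2\lesssim2^{-j}$. For nonempty $B$, equation (5) and the independence of the substitutes give

$$
\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}v(B')=\sum_{j=0}^J\langle F_{j,B},h_{B,2^j}\rangle .
$$

By Möbius inversion, $v(S)-v(S_0)$ is the sum of these quantities over all $B\subseteq S$ with $B\not\subseteq S_0$. No such $B$ is strong. Hence

$$
|v(S)-v(S_0)|\lesssim\sum_{j=0}^J\sqrt{2^{-j}t_{2^j}}\lesssim\frac{G+G^{1/2}m^{(k-2)/4}}{\sqrt n}\lesssim\frac{m^{(k-2)/2}}{\sqrt n}. \tag{8}
$$

The last step uses $G\le(2m)^{(k-2)/2}$, which holds because $\kappa\le\bar\kappa$.

*Slicing the tree.* For $z\in[0,1]^{S\setminus S_0}$, let $T^z(x)=T_m(x_{S_0},z)$. This classifier is computed by a tree in $\mathcal T_{S_0}$. If $S_0$ is empty, that tree is a single leaf. Otherwise a cell of level $j<J$ is split exactly when its product with the level-$j$ cube containing $z$ is mixed.

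Draw $z$ from the law of $\tilde X_{S\setminus S_0}$. Then

$$
\mathbb E_zR(T^z)-R(T_m)=\tfrac12\big(v(S)-v(S_0)\big).
$$

Let $k_0=|S_0|$. The point $z$ falls in a given cube of level $j$ with probability $\lesssim2^{-j(k-k_0)}$. By A1, the expected number of level-$j$ cells split in $T^z$ is $\lesssim2^{j(k_0-1)}$. Each has mass $\lesssim2^{-jk_0}$, and $2^{jk_0}\le n$. As in (4),

$$
\mathbb E_z\tilde\Phi_n(T^z)\lesssim\frac1{\sqrt n}\Big(1+\sum_{j<J}2^{j(k_0-2)/2}\Big)\lesssim\frac{m^{(k-2)/2}}{\sqrt n}.
$$

The minimum that defines $\mathcal E_n(S_0)$ is at most the average over $z$. Together with (8), this gives

$$
\mathcal E_n(S_0)\lesssim m^{-\kappa}+m^{(k-2)/2}/\sqrt n\lesssim r_n(k,\kappa). \qquad∎
$$

#### D.3 The search routine

The next lemma is a version of the method of [12, 14, 15]. We include a proof because we need the dependence on $n$.

**Lemma 10.** *Fix $0<b<1/2$, $0<\alpha\le3/4$ and $\vartheta$ with $\omega(\alpha)/(2+\alpha b)<\vartheta<1$. Given $\tau>0$ and vectors $u_1,\dots,u_D,v_1,\dots,v_D$ of length $n^2$, there is a randomized algorithm with these properties.*

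1. *It reports only pairs with $|u_i\cdot v_j|\ge\tau$, and misses any given such pair with probability at most $1/n$.*
2. *It always uses $\lesssim n^3D^2$ operations.*
3. *If all but $H$ pairs satisfy $|u_i\cdot v_j|\le\tau n^{-b}$, it uses $\lesssim n^2(n+H)D^{2\vartheta}$ operations in expectation.*

*Proof.* Put $x=\alpha b/(2+\alpha b)$. Then $x<1/6$, $1-x<\vartheta$ and $2x/b=\alpha(1-x)$. Let $p\ge0$ be the largest integer with $n^{bp}\le D^x$.

If $n^{bp}<4$, then $D^x<4n^b$. In this case we compute all inner products, at cost $\lesssim n^2D^2\lesssim n^3D^{2(1-x)}$.

Otherwise let $g=\lfloor n^{bp}/4\rfloor$, so that $D^xn^{-b}/8\le g\le D^x$. Divide each family of vectors into $\lceil D/g\rceil$ buckets of size at most $g$. In one *round*, draw independent uniform signs $e_i,e_j'$. For every pair of buckets $(I,I')$, compute

$$
\Gamma_{I,I'}=\Big(\sum_{i\in I}e_iu_i^{\otimes p}\Big)\cdot\Big(\sum_{j\in I'}e'_jv_j^{\otimes p}\Big)=\sum_{i\in I,\,j\in I'}e_ie_j'(u_i\cdot v_j)^p .
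$$

Run $K=\lceil256\log(Dn)\rceil$ rounds. Flag $(I,I')$ if $|\Gamma_{I,I'}|\ge\tau^p$ in at least $K/8$ of them. Compute all inner products within the flagged pairs of buckets, and report those of absolute value at least $\tau$.

*Correctness.* Suppose that $|u_i\cdot v_j|\ge\tau$, and fix all signs except $e_i$ and $e'_j$. The average of $e_ie_j'\Gamma_{I,I'}$ over the four remaining choices is $(u_i\cdot v_j)^p$. Thus $|\Gamma_{I,I'}|\ge\tau^p$ with probability at least $1/4$. By Hoeffding's inequality, the pair is missed with probability at most $e^{-K/32}\le1/n$.

*Cost of the rounds.* The tensor powers have length $n^{2p}\le D^{\alpha(1-x)}$. Forming the bucket sums costs $\lesssim D^{1+\alpha(1-x)}\le D^{2(1-x)}$, because $1+\alpha b/2+\alpha\le2$.

Each family has at most $q=16n^bD^{1-x}$ buckets, and $n^{2p}\le q^\alpha$. Choose $w$ with $\omega(\alpha)<w<\vartheta(2+\alpha b)$. One matrix product gives all the $\Gamma_{I,I'}$, at cost $\lesssim q^w\lesssim n^2D^{(1-x)w}$. Since $(1-x)w<2\vartheta$, the $K$ rounds together cost $\lesssim n^3D^{2\vartheta}$.

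*Cost of the flagged buckets.* This cost is always $\lesssim n^2D^2$, which proves property 2. For property 3, at most $H$ pairs of buckets contain an exceptional pair. They cost $\lesssim Hn^2g^2\le Hn^2D^{2\vartheta}$.

For any other pair of buckets, $\mathbb E\Gamma_{I,I'}^2\le g^2\tau^{2p}n^{-2bp}\le\tau^{2p}/16$. By the inequalities of Chebyshev and Hoeffding, it is flagged with probability at most $e^{-K/128}\le(Dn)^{-2}$. The expected cost of all such pairs is $\lesssim1$. ∎

We now apply the lemma to step 2 of Section 5.3. Fix a coloring and $M$. Let $i$ and $i'$ index groups of the first and second batch. Let $K_a(i,i')$ be the inner product of the functions $\varphi_{\{a\}}$ built from these two groups. It lies in $\{0,\pm M,\pm2M\}$ and is found by comparing intervals. Then

$$
N^2U_{B,M}=\sum_{i,i'}\sigma_i\sigma'_{i'}\prod_{a\in B}K_a(i,i'). \tag{9}
$$

Treat each nonempty set of $r\le k$ colors in turn. If $r$ is odd, loop over the at most $d$ features of one of these colors. Split the remaining colors into two halves of size $\lfloor r/2\rfloor$.

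For each way of choosing one feature of every color in a half, form the vector $(\prod_aK_a(i,i'))_{i,i'}$, where the product is over the chosen features. Multiply the vectors of the first half entrywise by $\sigma_i\sigma'_{i'}$ and, if $r$ is odd, by the factor of the feature in the loop. By (9), the inner products between the two families are exactly the values $N^2U_{B,M}$ for the corresponding colorful sets.

Pad with zeros, and apply Lemma 10 with $D=d^{\lfloor r/2\rfloor}$ and $\tau=N^2t_M$.

#### D.4 Completing the proof

*Choice of parameters.* The ratio $\beta_k/(k-2)$ decreases in $k$, so $\beta_{k+1}-\beta_k\le1/(2k-4)$. For $\alpha\le3/4$ and $k\ge3$, this gives

$$
\frac{2+\alpha\beta_{k+1}}{2+\alpha\beta_k}\le1+\frac{3}{16(k-2)}\le\frac k{k-1}.
$$

Hence $(k-1)\theta_k$ is nondecreasing in $k$. For each $k\le s$ we can therefore choose $\vartheta_k\in(\theta_k,1)$ with $(k-1)\vartheta_k\le(s-1)\theta$. We then choose $\alpha_k\in(0,3/4]$ and $b_k\in(0,\beta_k)$ with $\omega(\alpha_k)/(2+\alpha_kb_k)<\vartheta_k$. These are the parameters used in Lemma 10. Finally, fix $0<\epsilon<\min_k(\beta_k-b_k)$.

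*Risk.* Consider the construction with $k=|S|$. A random coloring makes $S$ colorful with probability $k!/k^k\ge e^{-k}$. With probability at least $1-1/n$, one of the colorings drawn does so. Condition on the colorings and fix such a one.

For each strong set $B$, fix a resolution $M$ with $\|h_{B,M}\|^2\ge4t_M$. Apply Lemma 8 with $\ell=2\log n$. For large $n$ we have $C\ell\le G$, so $U_{B,M}\ge2t_M-t_M=t_M$ with probability at least $1-6/n$. The search then reports $B$ with probability at least $1-1/n$.

There are at most $2^k$ strong sets, so $P(S_0\notin\mathcal L)\lesssim1/n$. Theorem 2, applied to $S_0$, and Lemma 9 prove (a). If $\log d\le n^\epsilon$, then

$$
\sqrt{\log d/n}\le n^{\beta_k-1/2}=r_n(k,\bar\kappa)\le r_n(k,\kappa).
$$

This proves the risk bound in (b).

*Running time.* Fix any $k\in\{3,\dots,s\}$. This part uses only condition D and $\log d\le n^\epsilon$. Take $\ell=3k\log(dn)$. For large $n$ we have $\ell\le\sqrt n$ and $C\ell\le Gn^{-b_k}/4$.

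There are $\lesssim d^k\log^2n$ combinations of a coloring, a resolution and a colorful set. By Lemma 8, outside an event of probability $\lesssim(dn)^{-k}$, all of them satisfy

$$
|U_{B,M}|\le\tfrac32\|h_{B,M}\|^2+\tfrac14t_Mn^{-b_k}. \tag{10}
$$

On the exceptional event, the search and the tree fitting for this $k$ cost $\lesssim n^4d^k$. Its contribution to the expected time is therefore $\lesssim n$.

Now assume (10), and fix a coloring and $M$. If $|U_{B,M}|>t_Mn^{-b_k}$, then $\|h_{B,M}\|^2\ge t_Mn^{-b_k}/2\ge1/(2n)$. By Lemma 7 there are $\lesssim n$ such sets. Thus every call to Lemma 10 has $H\lesssim n$. The expected cost for a set of $r$ colors, including the formation of the vectors, is

$$
\lesssim n^3d^{\,(r\bmod2)+2\vartheta_k\lfloor r/2\rfloor}\le n^3d^{\,1+\vartheta_k(k-1)}\le n^3d^{\,1+\theta(s-1)}.
$$

Summing over color sets, colorings and resolutions gives $\lesssim n^4d^{1+\theta(s-1)}$.

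It remains to bound the length of the list. By (10), a reported set has $\|h_{B,M}\|^2\ge t_M/2\ge G^2/(2n)$. Lemma 7 then gives $|W_k|\lesssim n^{1-2\beta_k}\log^2n$. Since

$$
k(1-2\beta_k)=\frac{2\bar\kappa k}{2\bar\kappa+k-2}\le2\bar\kappa ,
$$

the set $W_k$ contributes $\lesssim n^{2\bar\kappa}(\log n)^{2k}$ entries to the list. Fitting and validating a tree for each entry costs $\lesssim n^{2\bar\kappa+2}$ in total. Summing over $k$ proves (b). ∎
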